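# The exact minimax range of empirical Bayes predictive densities for normal models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62C12; secondary 62C20, 62J07

*Keywords:* Predictive density; Kullback–Leibler loss; Empirical Bayes; Minimaxity; Shrinkage estimation

**Abstract.** Xu and Zhou introduced James–Stein type predictive densities for a $p$-variate normal model with known variances, indexed by a shrinkage constant $k$. They gave sufficient conditions for minimaxity under Kullback–Leibler loss. We replace these by a necessary and sufficient condition. For every $p\ge3$ and every ratio $r>0$ of future to past variance, the density is minimax exactly when $0\le k\le k^*(p,r)$, where $0<k^*(p,r)<2(p-2)$. The threshold is defined implicitly. We give an explicit lower bound for it and determine its asymptotic behavior as $r\to0$ or $r\to\infty$ with $p$ fixed, and as $p\to\infty$ uniformly in $r$. As $p\to\infty$, the James–Stein choice $k=p-2$ loses minimaxity at $r\sim c_0/(\sqrt p\log p)$, with an explicit constant $c_0\approx0.48$.

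## 1. Introduction

A predictive density describes the whole distribution of a future outcome. Normal predictive densities with estimated means and variances are especially convenient, and one would like to know when they are also safe, in the sense of never doing worse than the standard procedure.

Let $X\sim N_p(\theta,v_xI_p)$ and $Y\sim N_p(\theta,v_yI_p)$ be independent, with $\theta$ unknown and $v_x,v_y>0$ known, and put $r=v_y/v_x$. An estimate $\hat p(y\mid x)$ of the density of $Y$ is judged by its Kullback–Leibler (KL) risk
$$R(\theta,\hat p)=E\log\frac{p(Y\mid\theta)}{\hat p(Y\mid X)}.\tag{1}$$
The uniform prior gives $\hat p_U\sim N_p(x,(v_x+v_y)I_p)$, which is minimax with constant risk [10]. It is admissible for $p\le2$ [2]. For $p\ge3$ it is dominated by Bayesian predictive densities under shrinkage priors [9,4], but these are not normal densities. See [5] for a survey.

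In point estimation under quadratic loss, the positive-part James–Stein estimator $\lambda x$, with $\lambda=(1-kv_x/\|x\|^2)_+$, is minimax for $0\le k\le2(p-2)$ [7,14]. Xu and Zhou [15] derived its empirical Bayes counterpart
$$\hat p_k(y\mid x)\sim N_p\big(\lambda x,\ (v_y+\lambda v_x)I_p\big),\qquad k\ge0.\tag{2}$$
Their Theorem 1 states that $\hat p_k$ is minimax if
$$p\ge p_0(r)\quad\text{and}\quad k_{\min}(r)\le k\le\frac{1+2r}{1+r}\,p-4-\frac{4+2\sqrt{2+3r/2}}{r}.\tag{3}$$
Here $k_{\min}(r)>0$, $p_0(1)>10$, and $p_0(r)\to\infty$ as $r\to0$.

The difficulty comes from the estimated variance. If the variance is fixed at $v_x+v_y$, the comparison with $\hat p_U$ reduces to quadratic loss (see [3]), but the risk can then exceed that of the ideal linear rule by an amount of order $p$ [11]. Several later papers treat estimated variances. Mukherjee and Johnstone [11] obtained high-dimensional risk approximations and oracle bounds. Ghosh and Kubokawa [6] compared empirical and hierarchical Bayes predictors. Okudo and Komaki [12] proposed other normal predictive densities, with dominance results for large future variance. To our knowledge, the conditions of [15] have remained the best available for the family (2), and no converse has been given.

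We show that, for all $p\ge3$ and $r>0$, the minimax values of $k$ form an interval $[0,k^*(p,r)]$ with $0<k^*<2(p-2)$. Thus neither $p_0$ nor $k_{\min}$ is needed, while the full range from point estimation is never attained. The upper limit in (3) also falls short at leading order. For fixed $r$,
$$k^*(p,r)/p\longrightarrow1+r\log(1+1/r)>\frac{1+2r}{1+r}\qquad(p\to\infty).$$

Section 2 gives exact representations of the risk. Section 3 proves the characterization and an explicit lower bound for $k^*$. Section 4 determines the asymptotic behavior of $k^*$ and applies the same tools to $\hat p_{p-2}$. Section 5 concludes, and the lemmas are proved in the Appendix.

## 2. The risk of the empirical Bayes predictive densities

Throughout, $p\ge3$. Put $Z=X/\sqrt{v_x}$, $\mu=\theta/\sqrt{v_x}$, $S=\|Z\|^2$, $m=\|\mu\|^2$, and
$$T=1+r,\qquad \rho=r\log(1+1/r),\qquad \ell(x)=x^{-1}\log(1+x).$$
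We use the following functions of $s>0$, evaluated at $s=S$ inside expectations:
$$g=\min(1,k/s),\qquad\lambda=1-g,\qquad t=r+\lambda,\qquad\xi=g/t.\tag{4}$$
For $k>0$ they satisfy $0<\xi\le1/r$, $1+\xi=T/t$, $\xi/(1+\xi)=g/T$ and $\rho\le\ell(\xi)\le1$. Since $k/(k+S)\le g\le k/S$, we also have
$$\frac{k}{k+p+m}\le Eg\le\frac k{p-2}.\tag{5}$$

As in [7], we represent $S$ as $\chi^2_{p+2J}$, where $J$ is Poisson with mean $m/2$. Its density is
$$f(s)=\frac{s^{p/2-1}e^{-(s+m)/2}}{2^{p/2}\Gamma(p/2)}F(ms),\qquad F(x)=\sum_{n\ge0}\frac{(x/4)^n}{n!\,(p/2)_n},$$
and
$$h(s):=E[Z'\mu\mid S=s]=\frac{2msF'(ms)}{F(ms)}=E[2J\mid S=s]\ge0,\qquad \frac{f'}f=\frac{p-2-s+h}{2s}.\tag{6}$$

Define $D(k,m)=2\{R(\theta,\hat p_k)-R(\theta,\hat p_U)\}$. Then $\hat p_k$ is minimax if and only if $D(k,m)\le0$ for all $m\ge0$.

**Lemma 1.** *Let $k>0$ and $\Omega=pr+\|rZ+\mu\|^2$. Then*
$$D=E\Big[-p\log(1+\xi)+\frac{\|\lambda Z-\mu\|^2-p\lambda}{t}\Big],\tag{7}$$
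$$D=E\big[-p\log(1+\xi)-gS+\Omega\xi/T\big],\tag{8}$$
$$D=E[U(S)]-4f(k)/r^2,\tag{9}$$
*where*
$$\frac{U(s)}{\xi}=\begin{cases}s-(1+\rho)p,&s<k,\\ k+4+4\xi+\xi(8+8\xi-2p)/k-\{1+\ell(\xi)\}p,&s>k.\end{cases}\tag{10}$$

Formula (7) is due to Xu and Zhou [15, Lemma 1]. Formula (9) is an exact version of the bound in their Lemma 2, and like that bound it rests on Stein's identity [14].

By (8), $D$ is continuous at $k=0$, where it vanishes. Rescaling $Z$ by $\sqrt k$ shows that $D$ is smooth in $(k,\mu)$ for $k>0$.

## 3. Minimaxity of the empirical Bayes predictive densities

### 3.1. A necessary and sufficient condition

We begin with large signals and with small shrinkage constants. Let
$$H_r(m)=1+\{p-m+2r(p-2)\}E[1/S],\qquad r\ge0.$$

**Lemma 2.** *Fix $p\ge3$.*

*(i) Fix $r>0$. If $k\ge2(p-2)$, then $D(k,m)>0$ for all large $m$. On the other hand, $D(k,m)<0$ for all large $m$, uniformly for $k$ in compact subsets of $(0,2(p-2))$.*

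*(ii) There is $c>0$ such that $H_r(m)\ge H_0(m)\ge c/(1+m)$. For any $r_0>0$, uniformly in $0<r\le r_0$, $0<k\le1/2$ and $m\ge0$,*
$$D(k,m)=-\frac{kH_r(m)}{T^2}+\frac{mP(S\le k)}{rT}+O\Big(\frac{k^{5/4}+k^{p/2}\log(2+1/r)}{1+m}\Big),\tag{11}$$
*and $P(S\le k)=O(k^{p/2}e^{-m/4})$.*

The main task is to rule out gaps in the set of minimax constants. For $k\le p-1$ we do this at each fixed $m$, by excluding local maxima of the risk as a function of $k$.

**Lemma 3.** *Let $0<k\le p-1$. If $p=3$ and $r>1$, assume also that $k\ge1/4$. Then $\partial_kD(k,m)=0$ implies $\partial_k^2D(k,m)>0$.*

The omitted case is handled directly.

**Lemma 4.** *If $p=3$, $r\ge1$ and $0<k\le1/4$, then $D(k,m)<0$ for all $m$.*

For $k\ge p-1$ we use a maximum principle at the least favorable values of $m$.

**Lemma 5.** *Let $p\ge4$ and $p-1\le k\le2(p-2)$. If $\hat p_k$ is minimax and $D(k,m)=0$, then $\partial_kD(k,m)>0$.*

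**Theorem 1.** *For every $p\ge3$ and $r>0$ there is a number $k^*=k^*(p,r)$, with $0<k^*<2(p-2)$, such that*
$$\hat p_k\text{ is minimax under KL loss}\iff0\le k\le k^*.$$
*Moreover, $\hat p_k$ dominates $\hat p_U$ if and only if $0<k\le k^*$.*

**Proof.** Let $K$ be the set of $k\ge0$ with $D(k,\cdot)\le0$. It is closed. By Lemma 2, it contains all sufficiently small $k$ and is contained in $[0,2(p-2))$. Hence $k^*=\max K$ lies in $(0,2(p-2))$.

Suppose first that $k^*>p-1$, which forces $p\ge4$. Let $k_1$ be the smallest $k\ge p-1$ with $[k,k^*]\subset K$. If $k_1>p-1$, there are sequences $a_n\uparrow k_1$ and $m_n$ with
$$D(a_n,m_n)>0\ge D(k_1,m_n).$$
By Lemma 2(i), $m_n$ is bounded, so we may assume $m_n\to m$. Then $D(k_1,m)=0$, and the mean value theorem gives $\partial_kD(k_1,m)\le0$. This contradicts Lemma 5. Thus, in all cases, $[k_2,k^*]\subset K$ for $k_2=\min(k^*,p-1)$.

Put $k_0=1/4$ if $p=3$ and $r>1$, and $k_0=0$ otherwise. By Lemma 4, $[0,k_0]\subset K$. For each $m$, the function $D(\cdot,m)$ is nonpositive at $k_0$ and $k_2$, and by Lemma 3 it has no local maximum between them. Therefore $K=[0,k^*]$. For $0<k\le k^*$, Lemma 2(i) gives strict improvement at large $m$. □

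### 3.2. An explicit lower bound

**Theorem 2.** *Let $p\ge3$ and $r>0$. If $k>0$ satisfies*
$$k+4+\frac2r\Big(2-\frac{p-4-4/r}{k}\Big)_+\le(1+\rho)p,\tag{12}$$
*then $k^*\ge k$. In particular, $k^*\ge(1+\rho)p-4-4/r$ when $p\ge4+4/r$.*

**Proof.** The polynomial $k+4+4\xi+\xi(8+8\xi-2p)/k$ is convex in $\xi$, so its maximum on $[0,1/r]$ is attained at an endpoint. That maximum is the left side of (12). Since $\ell(\xi)\ge\rho$, we get $U(s)\le0$ for $s>k$. Condition (12) also gives $U(s)\le0$ for $s<k$. Now apply (9). □

Xu and Zhou derive their conditions from the inequality
$$k+4+\frac4r+\frac{6+8/r}{rk}\le\Big(1+\frac rT\Big)p$$
[15, (16)]. It implies (12) with strict inequality, because $\rho>r/T$ and $8-2p<6$.

**Examples.**

(i) Let $r=1$. Condition (3) requires $p\ge11$ and covers $\hat p_{p-2}$ only for $p\ge20$. Theorem 1 gives a nontrivial interval for every $p\ge3$, and Theorem 2 covers $\hat p_{p-2}$ for $p\ge9$.

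(ii) Let $r=1$ and $p=11$. The upper limit in (3) is $4.76$. By Theorems 1 and 2, every $k\in[0,11.1]$ is minimax.

(iii) Let $r=10$ and $p=3$. Condition (3) does not apply, whereas every $k\in[0,1.2]$ is minimax.

## 4. Sharp asymptotics for the minimax threshold

By Theorem 1, a single pair $(k,m)$ with $D(k,m)>0$ proves that $k^*<k$. This allows us to match lower bounds for $k^*$ with upper bounds. We first keep the dimension fixed.

**Theorem 3.** *Fix $p\ge3$. As $r\to\infty$, $k^*=2(p-2)-O(1/r)$. As $r\to0$,*
$$k^*\sim(c_p\,r)^{2/(p-2)},\qquad c_p=2^{p/2}\,\Gamma(p/2+1)\min_{m>0}\frac{e^{m/2}H_0(m)}{m}\in(0,\infty).$$

**Proof.** The first statement follows from Theorems 1 and 2, since $\rho=1-O(1/r)$.

For the second, let $k=(cr)^{2/(p-2)}$, so that $k^{p/2}=crk$. The bounds $1\le F(x)\le e^{x/(2p)}$ and (11) give, uniformly in $m$,
$$\frac{(1+m)D(k,m)}k\longrightarrow(1+m)\Big\{-H_0(m)+\frac{c\,me^{-m/2}}{2^{p/2}\Gamma(p/2+1)}\Big\}.$$
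If $c>c_p$, the limit is positive somewhere. If $c<c_p$, it is at most $-(1-c/c_p)(1+m)H_0(m)$, which is negative and bounded away from zero by Lemma 2(ii). □

For large $p$ we use the tail bounds [1, Lemma 8.1]
$$P\big(S\ge p+m+2\sqrt{(p+2m)a}+2a\big)\le e^{-a},\qquad P\big(S\le p+m-2\sqrt{(p+2m)a}\big)\le e^{-a},\tag{13}$$
valid for $a>0$. We also need a risk bound that remains effective for very small $r$.

**Lemma 6.** *Let $p\ge36$, $0<k\le p-2$ and $s_1=k(1+6/\sqrt p)$. Then*
$$D\le-pE\Big[\log(1+\xi)-\frac g{2T}\Big]+\frac{E[\Omega\xi;\,S\le s_1]}T.\tag{14}$$
*The first term on the right is at most $-pk/\{2T(k+p+m)\}$.*

Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

**Theorem 4.** *Let $p\to\infty$.*

*(i) For fixed $r>0$,*
$$k^*=(1+\rho)p+\tau\sqrt p+o(\sqrt p),$$
*where*
$$\tau=\sqrt{2+4\rho}\,(1+b)\,\varphi\Big(\Phi^{-1}\Big(\frac b{1+b}\Big)\Big),\qquad b=\frac{(1+r)\log(1+1/r)-1}{1+\rho}>0.$$

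*(ii) Let $\kappa\in(0,1)$ solve $(\kappa e^{1-\kappa})^{(p-2)/2}=r/(1+r)$. Uniformly over all $r>0$,*
$$k^*=(\kappa+\rho)\,p\,\big\{1+O\big(\sqrt{(\log p)/p}\big)\big\}.$$

For $r=1$, part (i) gives $k^*\approx1.693p+0.72\sqrt p$. The upper limit in (3) is $1.5p-11.74$.

**Proof.** (i) Let $k=(1+\rho)p+y\sqrt p$ with $y$ fixed. By (10), uniformly in $s$,
$$U(s)=\xi\{y\sqrt p-M(s)+O(1)\},\qquad M(s)=(k-s)_++p\{\ell(\xi)-\rho\}.$$
The function $M$ vanishes at $k$, increases away from $k$, and is Lipschitz uniformly in $p$. Since $\xi'(k+)=-T/(r^2k)$ and $\ell'(1/r)=r(r/T-\rho)$,
$$M(k+z\sqrt p)/\sqrt p\longrightarrow z_-+bz_+.$$

Take any sequence $m=m_p$ and put $x_p=(p+m-k)/\sqrt p$. If $x_p\to x\in\mathbb R$, then $(S-k)/\sqrt p$ has bounded second moments and converges in law to $\Xi\sim N(x,2+4\rho)$. Also $\xi\to1/r$ in probability and $f\le1/2$. Hence (9) gives
$$rD/\sqrt p\longrightarrow y-E[\Xi_-+b\,\Xi_+].$$
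The last expectation is minimized over $x$ when $P(\Xi<0)=b/(1+b)$, and its minimum is $\tau$.

If instead $|x_p|\to\infty$, then Chebyshev's inequality and (5) give, for every fixed $L$,
$$\frac{P(|S-k|\le L\sqrt p)}{E\xi}=O\Big(\frac{(p+m)^2}{p^2x_p^2}\Big)=O(x_p^{-2}+p^{-1})\to0.$$
Thus $E[\xi M(S)]/(\sqrt p\,E\xi)\to\infty$, and $D<0$ eventually. Passing to subsequences, we conclude that $\hat p_k$ is eventually minimax if $y<\tau$ and eventually not minimax if $y>\tau$.

(ii) Write $\epsilon_p=\sqrt{(\log p)/p}$ and $\Lambda(x)=(xe^{1-x})^{(p-2)/2}$. For $x,\epsilon\in(0,1]$ and $p\ge14$, the inequality $\epsilon-1+e^{-\epsilon}\ge\epsilon^2/3$ gives
$$\Lambda(xe^{-\epsilon})\le\Lambda(x)e^{-p\epsilon^2/7}.\tag{15}$$

*Lower bound.* If $r\ge(p\log p)^{-1/2}$, Theorem 2 gives $k^*\ge(1+\rho)p\{1-O(\epsilon_p)\}$, which suffices.

Otherwise put $\sigma=\kappa e^{-L/\sqrt p}$ and $k=\sigma p/(1+6/\sqrt p)$, where $L$ is a constant. In Lemma 6 we then have $s_1=\sigma p$. For large $p$, Chernoff's bound and (15) give
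$$P(S\le\sigma p)\le(\sigma e^{1-\sigma})^{p/2}e^{-m(1-\sigma)/2}\le\sigma r\,e^{1-L^2/7}e^{-m/p}.$$
On this event $\Omega\le3(p+m)$. Since $k\ge\sigma p/2$, Lemma 6 yields
$$\frac{TD}{\sigma p}\le-\frac1{4(2+m/p)}+3e^{1-L^2/7}(1+m/p)e^{-m/p}.$$
This is negative for all $m$ if $L$ is a large absolute constant. So $k^*\ge\kappa p\{1-O(p^{-1/2})\}$. Finally, $\kappa\ge e^{-1}(r/T)^{2/(p-2)}$ implies $\rho/\kappa=O(\epsilon_p)$ in this range of $r$.

*Upper bound.* Take $m=\rho p+1$. By (7),
$$rD\ge mP(S\le k)-\rho p-pP(S>k)\ge1-(2p+1)P(S>k).$$
By (13), it follows that $k^*\le(1+\rho)p+O(p\epsilon_p)$ uniformly in $r$. This suffices if $\sigma:=\kappa e^{5\epsilon_p}\ge1$.

If $\sigma<1$, then (15) gives $1\ge\Lambda(\sigma)\ge p^{25/7}r/T$, and in particular $T\le2$. Take $k=\sigma p$ and $m=1$. We have $E[\Omega\mid S]\ge m$ by (6), and
$$p\log(1+\xi)\le p\sqrt{\xi g/T}\le\frac\xi{2T}+\frac{p^2g}2.$$
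So (8) and (5) give $D\ge P(S\le k)/(2rT)-pk$ for large $p$. By Stirling's formula, for an absolute constant $c>0$,
$$P(S\le k)\ge\frac{e^{-(k+1)/2}(k/2)^{p/2}}{\Gamma(p/2+1)}\ge cp^{-1/2}\sigma\Lambda(\sigma).$$
Thus $D/\sigma\ge cp^3/8-p^2>0$ for large $p$, and $k^*<\kappa pe^{5\epsilon_p}$. □

We finish with $\hat p_{p-2}$, the density for which Xu and Zhou proved an oracle inequality. Condition (3) covers it only when $r$ is at least of order $p^{-1/2}$. The true boundary is smaller by a logarithmic factor.

**Theorem 5.** *Let $c_0=2\sqrt2\max_{x>0}x\Phi(-x)\approx0.48$ and fix $\delta\in(0,1)$. For all sufficiently large $p$:*

*(i) $\hat p_{p-2}$ is minimax for every $r\ge(1+\delta)c_0/(\sqrt p\log p)$;*

*(ii) $\hat p_{p-2}$ is not minimax for any $r\le(1-\delta)c_0/(\sqrt p\log p)$.*

**Proof.** Let $k=p-2$.

(i) Theorem 2 covers $r\ge3/\sqrt p$, so assume $r<3/\sqrt p$ and apply Lemma 6. On $\{S\le s_1\}$ we have $\Omega\le m+pr+O(1+\sqrt m)$.

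If $m\ge\sqrt p\log p$, then (13) shows that $P(S\le s_1)$ is smaller than any fixed negative power of $p+m$. The first term of (14) dominates, and $D<0$.

Now let $m<\sqrt p\log p$. Uniformly in this range, $t\le3(\log p)/\sqrt p$ with probability tending to one. Hence the first term of (14) is at most $-\{1/2-o(1)\}p\log p$.

For the second term, fix $\epsilon>0$. Since $\xi\le1/r$, and $\xi\le k/(S-k)$ on $\{S>k\}$, this term is at most
$$\frac mrP(S\le k+\epsilon\sqrt p)+\frac{\sqrt p}\epsilon\,mP(S\le s_1)+O(p).$$
By Chebyshev's inequality, $mP(S\le s_1)/\sqrt p$ is bounded, and it tends to zero when $m/\sqrt p\to\infty$. The central limit theorem therefore gives
$$\limsup_{p\to\infty}\ \sup_{m<\sqrt p\log p}\frac{mP(S\le k+\epsilon\sqrt p)}{\sqrt p}\le\sqrt2\max_{x>0}x\Phi(\epsilon/\sqrt2-x).$$
The right side tends to $c_0/2$ as $\epsilon\to0$. Since $1/r\le\sqrt p\log p/\{(1+\delta)c_0\}$, a small fixed $\epsilon$ gives $D<0$ for large $p$.

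(ii) Take $m=x\sqrt{2p}$, where $x$ maximizes $x\Phi(-x)$. Then $mP(S\le k)\sim c_0\sqrt p/2$. For small fixed $\epsilon>0$, substitute
$$p\log(1+\xi)\le p\log\frac p{\epsilon m}+\epsilon m(1+\xi)$$
and $E[\Omega\mid S]\ge m$ into (8). For large $p$ this gives
$$D\ge\Big(\frac1T-\epsilon\Big)\frac{mP(S\le k)}r-\frac p2\log p-O(p)>0.\qquad\square$$

## 5. Discussions

For $p\ge3$ and known variances, the minimax members of the family (2) form an interval starting at zero, as in point estimation. Estimating the variance always shortens this interval. In high dimensions its length is about $2p$ for large $r$ and about $p$ for polynomially small $r$. It drops to a smaller fraction of $p$ only when $r$ is exponentially small. By translation, the same results hold for shrinkage toward any fixed point.

We have not found a closed form for $k^*(p,r)$, nor proved that it increases with $r$. It would also be of interest to find the corresponding thresholds for shrinkage toward an estimated mean, and for the densities in [15, Section 5] that use separate constants in the mean and the variance.

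## Appendix

The proofs below use three standard devices: Riccati comparison for Bessel function ratios (see [13]), the sign-change argument of total positivity [8], and the heat equation, which George, Liang and Xu [4] used for Bayesian predictive densities.

**Proof of Lemma 1.** Formula (7) follows from the KL divergence between two normal laws. Since $\lambda Z-\mu=tZ-(rZ+\mu)$, its integrand equals $p\log t+tS+\Omega/t$ plus terms free of $t$. Its value at $t=T$ has mean zero, and subtracting that value gives (8).

Next,
$$\Omega=pT+T^2S-2TZ'(Z-\mu)+\|Z-\mu\|^2-p.$$
Let $\zeta=\min(\xi,c)$ for a constant $c>0$. This function is constant up to some point $s_0\ge k$ and smooth afterwards. Stein's identity gives
$$E[\Omega\zeta]/T=E[(TS-p)\zeta-4S\zeta']+T^{-1}\Delta_\mu E\zeta,\tag{16}$$
where
$$\Delta_\mu E\zeta=E[4S\zeta''+2p\zeta';\,S>s_0]+4s_0\zeta'(s_0+)f(s_0).$$
The last term comes from the jump of $\zeta'$ at $s_0$.

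Take $\zeta=\xi$. For $s>k$ we have $\xi=k/(Ts-k)$, so $s\xi'=-\xi(1+\xi)$ and $\xi'=-T\xi^2/k$. Also $(T\xi-g)s=\xi gs$. Hence $D=A+B+C$, where
$$\begin{aligned}A&=E\big[-p\xi-p\log(1+\xi)+4\xi(1+\xi)1_{\{S>k\}}\big],\qquad B=E[\xi\min(S,k)],\\ C&=T^{-1}\Delta_\mu E\xi=E\big[\xi^2(8+8\xi-2p)/k;\,S>k\big]-4f(k)/r^2.\end{aligned}\tag{17}$$
This is (9). □

**Proof of Lemma 2.** (i) As $m\to\infty$, both $f(k)$ and $P(S\le m/2)$ are exponentially small. If $k\ge2(p-2)$, then $\ell\le1$ gives $U(s)\ge3\xi^2$ for $s>k$, so $\liminf m^2D>0$. In general, $U$ is bounded and
$$U(s)=\frac{k(k-2p+4)}{Ts}+O(s^{-2}).$$
Thus $mD\to k(k-2p+4)/T$, locally uniformly in $k>0$.

(ii) The Poisson identity $mE[a(J)]=E[2Ja(J-1)]$ gives
$$H_0(m)=E\Big[1+\frac p{p+2J-2}-\frac{2J}{p+2J-4}\Big],$$
where the last fraction is read as zero if $J=0$. The bracket is at least $1/(p+2J-2)$, except when $(p,J)=(3,1)$, where it is zero. This proves the lower bound on $H_0$.

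Put $W=\Omega-pT-T^2S$. Stein's identity gives $E[Z'\mu/S]=1-(p-2)E[1/S]$, and so $E[W/S]=-H_r(m)$. Since $\xi=g/T+g\xi/T$, the integrand in (8) equals
$$\frac{gW+\Omega g\xi}{T^2}-p\Big\{\log(1+\xi)-\frac gT\Big\}.\tag{18}$$

On $\{S>2k\}$ this differs from $kW/(T^2S)$ by $O((1+m+S)g^2)$. For $s\le1$ we have $f(s)=O(s^{p/2-1}e^{-m/4})$, which also proves the stated bound on $P(S\le k)$. Therefore
$$Eg^2\le k^{5/4}E[S^{-5/4};S\le1]+k^2E[S^{-2};S>1]=O\big(k^{5/4}(1+m)^{-2}\big),$$
and $E[Sg^2]\le k^2E[1/S]=O(k^2/(1+m))$.

On $\{S\le2k\}$ we have $\Omega=m+O(r(1+m))$. Moreover, $\xi=1/r$ on $\{S\le k\}$, and $\int_k^{2k}\xi\,ds\le k\log(2+1/r)$. So the contribution of this region to the difference between (8) and $kE[W/S]/T^2$ is
$$\frac{mP(S\le k)}{rT}+O\big(k^{p/2}\log(2+1/r)(1+m)e^{-m/4}\big).$$
Adding the two regions proves (11). □

**Proof of Lemma 3.** For $s>k$ put $u=s-k=\lambda s$, $\beta=h/s$ and $d=u-h$. Differentiating (8) gives
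$$G(k):=-\partial_kD=\int_k^\infty\psi w\,ds,\qquad\psi=\lambda(p+u)+2rd-m,\qquad w=\frac f{st^2}.\tag{19}$$
If $m=0$, then $G>0$. Assume therefore that $m>0$ and $G(k)=0$. We must show that $G'(k)<0$.

*Step 1: bounds on $h$.* Let $\eta=h-sh'$. The equation $4xF''+2pF'=F$ gives
$$ms=h^2+ph-2\eta,\qquad2s\eta'=h^2-(2h+p-2)\eta,\tag{20}$$
and $\eta\sim h^2/(p+2)$ as $s\to0$. We claim that
$$0<\eta<\bar\eta:=\frac{h^2}{2h+p-1}.\tag{21}$$
This holds near zero. At a first point with $\eta=0$, (20) would give $\eta'>0$. At a first point with $\eta=\bar\eta$, we would have
$$2s\eta'=\bar\eta<\frac{4(h+p-1)^2}{(2h+p-1)^2}\,\bar\eta=2s\bar\eta'.$$
Both are impossible, so (21) holds. Consequently $h$ increases, $\beta$ decreases, $2\eta\le\min(h,h^2)$, and $p\beta\le m$.

*Step 2: $\psi$ changes sign once.* We have $\psi(k)<0$. If $p\lambda\ge m$, then $\lambda\ge\beta$ and $\psi>0$. Hence at any zero of $\psi$ we have $m>p\lambda$, and
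$$(\psi/s)'=\frac{m-p\lambda}{s^2}+\Big(\frac ps+2t\Big)\lambda'-2r\beta'>0.$$
Thus $\psi$ changes sign exactly once, from negative to positive. Since $G(k)=0$, it follows that
$$\int_k^\infty\psi\phi w\,ds\le0\quad\text{for every bounded nonincreasing }\phi.\tag{22}$$

*Step 3: a bound for $G'$.* Let $V=1+\lambda$ and $\mathcal D=\partial_k+V\partial_s$. Then $V=1$ at $s=k$, $\mathcal Du=\lambda$ and $\mathcal D\lambda=-\lambda^2/s$. Writing the boundary term in $G'$ as $\int_k^\infty(V\psi w)'ds$, we get
$$G'=\int_k^\infty(\mathcal D\psi+q\psi)w\,ds,$$
where, by (6),
$$q=\mathcal D\log w+V'=V\Big(\frac{p-2}{2s}-\frac{1-\beta}2\Big)-\frac{2r\lambda}{st},$$
$$\mathcal D\psi=-\frac{(p-k)\lambda^2}s+2r(\lambda-Vh').$$

Let $\omega(x)=x(x+k)/(2x+k)$. Then $u=V\omega(u)$. Since $k\le p-1$, (21) gives $sh'\ge\omega(h)$. Hence
$$\lambda-Vh'\le\frac Vs\{\omega(u)-\omega(h)\}=\frac d{2s}\Big\{V+\frac{k^2}{s(2h+k)}\Big\}.$$
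By (20),
$$\psi=d\,\Pi+2\eta/s,\qquad\Pi=2r+\lambda+\beta+pg/k,\tag{23}$$
so $d\le\psi/\Pi$. The function $s\Pi=2rs+u+h+p$ increases. Thus $rk^2/\{s^2\Pi(2h+k)\}$ decreases, and by (22) its product with $\psi$ contributes at most zero. Using $p-k\ge1$, we obtain
$$G'\le\int_k^\infty\Big\{-\frac{\lambda^2}s+\frac{\psi\,Q(\lambda,\beta)}k\Big\}w\,ds,\tag{24}$$
where
$$Q(\lambda,\beta)=(1-\lambda^2)\Big(\frac{p-2}2+\frac r\Pi\Big)-\frac{2r\lambda g}t-\frac k2(1+\lambda)(1-\beta).$$

Regard $\lambda$ and $\beta$ as independent variables in $Q$. Since $\Pi^2\ge8rpg/k$,
$$\partial_\beta Q=(1+\lambda)(k/2-rg/\Pi^2)\in[0,k].$$
Step 4 shows that $\partial_\lambda Q\le0$ for $\lambda,\beta\in[0,1]$. Therefore $Q(\lambda,\min(\beta,1))$ is nonincreasing in $s$, and (22) and (24) give
$$G'\le\int_k^\infty\big\{-\lambda^2+\psi_+\,(h-s)_+\big\}\frac ws\,ds.$$
If $h>s$, put $a=h-u$, so that $a>h-s>0$. By (23) and $2\eta\le h=u+a$,
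$$s\psi\le u+a-a(p+h)\le u-as.$$
Hence $a\psi\le a(\lambda-a)\le\lambda^2/4$. This gives $\psi_+(h-s)_+\le\lambda^2/4$ for all $s>k$, and so $G'<0$.

*Step 4: monotonicity of $Q$.* Write $\Pi=\Pi_0+z$, where $\Pi_0=2r+1+\beta$ and $z=(p/k-1)g\ge0$. Differentiation gives
$$\partial_\lambda Q=-(p-3)\lambda-\frac k2(1-\beta)+\alpha-\gamma,$$
$$\alpha=\frac{r(gz-2\lambda\Pi_0)}{\Pi^2},\qquad\gamma=\frac{\lambda^3+r^2(2-3\lambda)}{t^2}.$$
Since $gz-2\lambda\Pi_0\le g\Pi-\Pi_0$, maximizing over $\Pi$ yields
$$\alpha\le\frac{rg^2}{4(2r+1)}.\tag{25}$$

If $p\ge4$, then $t^2\le T(\lambda^2+r)$ and (25) give
$$\gamma+\lambda=\frac{2(\lambda^2t+r^2g)}{t^2}\ge\frac{2gr}T\ge\alpha.$$

If $p=3$ and $r\le1$, then
$$t^2\gamma=(1-r^2)\lambda^3+r^2g^2(\lambda+2)\ge g^2(\lambda^3+r^3)\ge g^2t^3/4,$$
so $\gamma\ge rg^2/4\ge\alpha$.

It remains to treat $p=3$, $r>1$ and $k\ge1/4$. Here $z\le11g$ and $3\le\Pi_0\le2T$. For $g\ge1/2$ we have $\gamma\ge2/9>1/8\ge\alpha$. For $1/3\le g\le1/2$ we have $gz<3\le2\lambda\Pi_0$, so $\alpha\le0\le\gamma$.

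For $g<1/3$, put $x=1/(2r+1)$ and $y=\sqrt{gx}<1/3$. Then $\lambda^3\ge1-3g$, $t\ge T(1-2y^2)$, $z/\Pi_0\le11y^2$ and $g/(2\lambda)\le1/4$. These give
$$-\gamma\le\frac rT\,\frac{(1-3x)(1-3g)}{(1-x)(1-2y^2)^2},\qquad-\alpha\ge\frac rT\,\frac{(1-g)(1-11y^2/4)}{(1+11y^2)^2}.$$
The ratio
$$\frac{(1-3x)(1-3g)}{(1-x)(1-g)}=\frac{1-3(x+g)+9y^2}{1-(x+g)+y^2}$$
decreases in $x+g\ge2y$, so it is at most $(1-3y)^2/(1-y)^2$. Finally,
$$\frac{(1-3y)(1+11y^2)}{1-y}\le1-5y^2\le(1-2y^2)\sqrt{1-11y^2/4},$$
where the first inequality is equivalent to $2y(1-8y+19y^2)\ge0$. Hence $-\gamma\le-\alpha$, as required. □

**Proof of Lemma 4.** For $p=3$, the Poisson representation gives
$$E[a(S)Z'\mu]=E[2Ja(S)],\qquad mE[a(S)]=E[2J(2J+1)a(S)/S].$$
So in (8) we may replace $\Omega$ by $\Omega_J$, where
$$\Omega_n=3r+r^2S+4rn+2n(2n+1)/S.$$
Conditioning on $J$ then gives $T^2D/k=E[d_J]$, with numbers $d_n$ that do not depend on $m$.

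At $m=0$ we have $\psi/s\ge3\lambda$ in (19), and $E\lambda\ge3/4$ by (5). Integrating over $k$ gives $d_0\le-9/4$.

Let $n\ge1$ and $W_n=\Omega_n-3T-T^2S$. By (18), $\log(1+\xi)\ge g/T$ and $\xi\le g/r$,
$$kd_n\le E[gW_n+g^2\Omega_n/r],\qquad S\sim\chi^2_{2n+3}.$$
On $\{S<k\}$ we have $W_n+2\Omega_n/r\ge3-S>0$, so replacing $g$ by $k/S$ increases the integrand. For $n\ge2$, the inverse moments of $S$ now give
$$(2n+1)d_n\le-2-2r+\frac2{2n-1}+k\Big\{r+\frac{4n+3}{2n-1}+\frac{2n(2n+1)}{r(2n-1)(2n-3)}\Big\}.$$
The right side decreases in $n$ and $r$ and increases in $k$. At $r=1$ and $k=1/4$, it equals $-1/2$ for $n=2$ and $-19/10$ for $n=3$. Thus $d_n<0$ for $n\ge2$, and $d_3<-1/4$.

For $n=1$, make the same replacement in all terms except those arising from the summand $6/S$ of $\Omega_1$. The inequality justifying the replacement remains true without that summand. Under $\chi_3^2$ we have $Eg\le k$ and $Eg^2\le\frac83k^{3/2}/\sqrt{2\pi}$. Therefore
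$$3d_1\le-6-2r+k(7+r)+\frac6kE_{\chi^2_3}[g+g^2]\le\frac8{\sqrt{2\pi}}<3.3.$$

With $x=m/2$, we conclude that
$$e^xE[d_J]\le-\frac94+\frac{11x}{10}-\frac{x^3}{24}.$$
The right side has maximum $-9/4+(11/15)\sqrt{44/5}<0$ on $x\ge0$. □

**Proof of Lemma 5.** Put $v=1/k$ and $\nu=\mu/\sqrt k$, so that $Z/\sqrt k\sim N_p(\nu,vI_p)$. In (17), both $A$ and $B/k$ are expectations of fixed functions of $Z/\sqrt k$, and $kC$ is the $\nu$-Laplacian of such an expectation. All three therefore solve the heat equation. Equivalently, they are annihilated by
$$\mathcal L=-v\big(\partial_v-\tfrac12\Delta_\nu\big)=k\partial_k+\tfrac12\mu'\nabla_\mu+\tfrac12\Delta_\mu.$$
It follows that $\mathcal LD=B-C$. At the given point, $D$ is maximal as a function of $\mu$, so $\nabla_\mu D=0$ and $\Delta_\mu D\le0$. Hence $k\partial_kD\ge B-C$, and it suffices to prove $B>C$.

Put $a=kr/2$. Since $A+B+C=0$, we have $(1+a)(B-C)=A+(2+a)B-aC$. By (17), this equals
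$$E\big[\xi\{(2+a)k-p\ell(\xi)+(1-r\xi)(4+4\xi-p)\};\,S>k\big]+\frac{E[(2+a)S-(1+\rho)p;\,S<k]+2kf(k)}r.$$
The expression in braces is at least $2k-p-(p-4)>0$.

By (6), $(2sf)'\ge(p-s)f$, so $2kf(k)\ge E[p-S;\,S<k]$. The numerator of the second term is therefore at least
$$E[(1+a)S-\rho p;\,S<k].\tag{26}$$
The tangent to the logarithm at $3$ gives $\rho\le1/3+r/2$. Since $k\ge3$, it follows that $\rho\le(1+a)/3$.

For $0<s<k/2$, the function $F$ is increasing and $k\le2(p-2)$, so
$$\log\frac{f(k-s)}{f(s)}\ge\frac{p-2}2\log\frac{k-s}s-\frac{k-2s}2\ge(k-2s)\Big(\frac{p-2}k-\frac12\Big)\ge0.$$
Thus $E[S\mid S<k]\ge k/2\ge p/3$. Hence (26) is nonnegative, and $B>C$. □

**Proof of Lemma 6.** Let $\xi_1=\sqrt p/3-1$, so that $\sqrt p/6\le\xi_1\le(p-4)/4$. Put $\zeta=\min(\xi,\xi_1)$ and split $\Omega\xi=\Omega\zeta+\Omega(\xi-\zeta)$ in (8). Since $\xi\le k/(s-k)$ for $s>k$, the second part vanishes for $s>s_1$. It contributes at most the last term of (14).

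Apply (16) to the first part and drop the negative boundary term. For $s>s_0$, the resulting integrand is $U(s)$, and
$$U(s)+p\log(1+\xi)\le4\xi(1+\xi)=\frac{4(1+\xi)^2g}T\le\frac{pg}{2T}.$$
For $s<s_0$, the integrand is $-p\log(1+\xi)-gs+(Ts-p)\zeta$. Since $\zeta/(1+\zeta)\le g/T$,
$$-gs+(Ts-p)\zeta\le\zeta(gs-p)\le0.$$
This proves (14). The final assertion follows from $\log(1+\xi)\ge g/T$ and (5). □
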